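# Polynomial empirical processes and log-concave measures: Gaussian approximation in every norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if $\mu$ is a log-concave measure on $\mathbb R^n$, $d\ge2$ and $F$ is a bounded class of polynomials of degree at most $d$, then the expected supremum of the empirical process indexed by $F$ equals that of its Gaussian limit, up to a relative error $C_d\sqrt{n^{d-1}/N}$. The sample size $N\sim n^{d-1}$ cannot be lowered, and for $d=2$ the rate is optimal. In particular, $N\ge Cn/\varepsilon^2$ observations suffice for the mean error of the sample covariance matrix to be within a factor $1\pm\varepsilon$ of its Gaussian value in every norm. For isotropic $\mu$ we also construct one coupling of the normalized error with its Gaussian limit under which, in every norm, their mean distance is at most $C\sqrt{n/N}$ times the mean norm of a GOE matrix.

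**Résumé**

Soient $\mu$ une mesure log-concave sur $\mathbb R^n$, $d\ge2$ et $F$ une classe bornée de polynômes de degré au plus $d$. Nous montrons que l'espérance du supremum du processus empirique indexé par $F$ coïncide avec celle de sa limite gaussienne, à une erreur relative $C_d\sqrt{n^{d-1}/N}$ près. Le seuil $n^{d-1}$ est optimal, ainsi que la vitesse lorsque $d=2$. Dans le cas isotrope, nous construisons aussi un couplage gaussien de la matrice de covariance empirique, valable simultanément pour toutes les normes.

## 1. Introduction

This article determines how many observations of a log-concave vector are needed before all its quadratic empirical processes, and more generally all its polynomial ones, behave like their Gaussian limits.

**Definition 1.1** A probability measure $\mu$ on $\mathbb R^n$ is log-concave if it has a log-concave density on the affine hull of its support. It is isotropic if it is centred and its covariance is the identity; no symmetry is assumed. Let $X,X_1,\dots,X_N$ be independent with law $\mu$, and let $\mathcal P_d$ be the space of polynomials of degree at most $d$. For $f\in\mathcal P_d$ set
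$$\mathbb G_Nf=\frac1{\sqrt N}\sum_{i=1}^N\big(f(X_i)-\mathbb Ef(X)\big).$$
Denote by $\mathbb G$ the centred Gaussian process, linear in $f$, with the same covariance, and put $\ell_\mu(F)=\mathbb E\sup_{f\in F}|\mathbb Gf|$.

Mendelson and Paouris [15] asked for natural functionals that control the processes indexed by $\{\langle t,\cdot\rangle:t\in T\}$ and $\{\langle t,\cdot\rangle^2:t\in T\}$. They found such functionals for unconditional measures. In the quadratic case their result is the following.

**Theorem 1.2** [15] *If $\mu$ is isotropic, log-concave and unconditional, and $T\subset\mathbb R^n$ is symmetric, then*
$$\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|\le C\Big(d_2(T)\frac{E(T)}{\sqrt N}+\frac{E^2(T)}N\Big).$$
*Here $d_2(T)=\sup_{t\in T}|t|$, and $E(T)=\mathbb E\sup_{t\in T}\langle Z,t\rangle$ for a vector $Z$ of independent symmetric exponentials of variance one.*

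By the central limit theorem, no bound on $\mathbb E\sup_F|\mathbb G_Nf|$ that is valid for all large $N$ can be smaller than $\ell_\mu(F)$. By the majorizing measures theorem [22], the order of $\ell_\mu(F)$ is determined by the $L_2(\mu)$ geometry of the class. Thus the best possible answer is $\ell_\mu(F)$ itself.

**Question 1.3** For which $N$ is $\mathbb E\sup_{f\in F}|\mathbb G_Nf|$ within a factor $1\pm\varepsilon$ of $\ell_\mu(F)$, for every log-concave $\mu$ on $\mathbb R^n$ and every bounded $F\subset\mathcal P_d$?

For $d=1$, Brazitikos [8] recently showed that $N\ge C\varepsilon^{-2}\log(en)$ suffices. For $d=2$ the question concerns the sample covariance matrix in an arbitrary norm. The operator norm is well understood: its order was found by Adamczak, Litvak, Pajor and Tomczak-Jaegermann [1], and its exact asymptotics by Chafaï and Tikhomirov [11]. The universality principle of [7] also concerns the spectrum.

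In a different direction, Bubeck and Ganguly [9] proved an entropic central limit theorem for Wishart matrices with independent log-concave entries when $N\gg n^3$, up to logarithms. Mikulincer [16] obtained Euclidean Wasserstein bounds for moment tensors when $N\gg n^{2d-1}$, for unconditional uniformly log-concave measures and, up to logarithms, for log-concave products. He suggested that such results should hold for all log-concave measures.

There are two main obstacles to answering Question 1.3. First, a general class has neither spectral structure nor useful entropy bounds, and the relevant sample size is far below $\dim\mathcal P_d\sim n^d$. Second, the limit may be nearly degenerate. On the isotropic Euclidean ball the variance of $|x|^2$ is bounded, while for the Gaussian measure it is $2n$. A relative estimate must remain accurate in such directions.

Our main result is the following.

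**Theorem 1.4** *For every $d\ge2$ there is a constant $C_d$ with the following property. Let $\mu$ be a log-concave measure on $\mathbb R^n$ and let $F\subset\mathcal P_d$ be nonempty and bounded in $L_2(\mu)$. Then for every $N$,*
$$\Big|\mathbb E\sup_{f\in F}|\mathbb G_Nf|-\ell_\mu(F)\Big|\le C_d\sqrt{\frac{n^{d-1}}N}\;\ell_\mu(F).$$
*The same bound holds for $|\mathbb E\sup_F(\mathbb G_Nf+a(f))-\mathbb E\sup_F(\mathbb Gf+a(f))|$ whenever $a:F\to\mathbb R$ is bounded above.*

The threshold $n^{d-1}$ cannot be lowered for any isotropic log-concave measure, and for $d=2$ the rate cannot be improved in general (Section 7).

The two processes can also be made close on a common probability space. Let $G^{(1)},\dots,G^{(d)}$ be independent standard Gaussian symmetric tensors of orders $1,\dots,d$, and set
$$\ell_*(F)=\mathbb E\sup_{f\in F}\Big|\sum_{k=1}^d\frac1{k!}\big\langle G^{(k)},\mathbb E\nabla^kf(X)\big\rangle\Big|.$$
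For isotropic log-concave $\mu$ one has $\ell_\mu(F)\le C_d\ell_*(F)$ by Lemma 2.1 below. The example of the ball shows that the reverse inequality may fail.

**Theorem 1.5** *Let $d\ge2$ and let $\mu$ be isotropic and log-concave. For every $N$ there is a coupling of $\mathbb G_N$ and $\mathbb G$ such that, for every bounded $F\subset\mathcal P_d$,*
$$\mathbb E\sup_{f\in F}|\mathbb G_Nf-\mathbb Gf|\le C_d\sqrt{\frac{n^{d-1}}N}\;\ell_*(F).$$

Both proofs use the recent solution of the Kannan–Lovász–Simonovits conjecture [5]. For Theorem 1.5 we show that an empirical Stein kernel concentrates in the operator norm with no logarithmic loss. For Theorem 1.4 we show that there are only $O(n^{d-1})$ degenerate directions, and treat them by an exchangeable pair argument that exploits convexity.

The logarithm is removed by a version of Rudelson's inequality [20] which may be useful elsewhere. As in [15], the key parameter measures projections onto small sets of coordinates. For operators $M_1,\dots,M_N:\mathbb R^n\to\mathbb R^r$ put
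$$[M]_k=\max_{|I|\le k}\ \sup_{|z|=1}\Big(\sum_{i\in I}|M_i^Tz|^2\Big)^{1/2}.$$

**Theorem 1.6** *For two such sequences $M,M'$, independent random signs $\varepsilon_i$ and any integer $q\ge1$,*
$$\Big(\mathbb E\Big\|\sum_{i=1}^N\varepsilon_iM_iM_i'^T\Big\|_{op}^{2q}\Big)^{1/2q}\le r^{1/2q}\big([M]_q[M']_N+[M]_N[M']_q\big).$$

Its proof splits multiplication by a sign into creation and annihilation. See [4] for a systematic Fock space approach to matrix concentration.

Let us end with two applications. The first is the case of quadratic forms in Theorems 1.4 and 1.5.

**Corollary 1.7** *Let $\mu$ be isotropic and log-concave, and put $W_N=N^{-1/2}\sum_{i=1}^N(X_i\otimes X_i-\mathrm{Id})$. Let $\mathcal G$ be its Gaussian limit and let $G^{(2)}$ be the GOE matrix defined above. There is a coupling such that, for every norm on symmetric matrices,*
$$\big|\mathbb E\|W_N\|-\mathbb E\|\mathcal G\|\big|\le C\sqrt{n/N}\;\mathbb E\|\mathcal G\|\quad\text{and}\quad\mathbb E\|W_N-\mathcal G\|\le C\sqrt{n/N}\;\mathbb E\|G^{(2)}\|.$$
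*Moreover, $\mathbb E\|\mathcal G\|\le C\,\mathbb E\|G^{(2)}\|$.*

For example, the sample covariance matrix equals $\mathrm{Id}+\mathcal G/\sqrt N$ up to an error of mean operator norm at most $Cn/N$. Also, when $N\ge n$, the quadratic process of Theorem 1.2 is at most $Cd_2(T)\ell(T)/\sqrt N$ without unconditionality, where $\ell(T)$ is the Gaussian mean width. For $N\ll n$ and small sets $T$, our results do not replace Theorem 1.2.

Second, apply (5.1) below to the Euclidean norm. It bounds by $C_d\sqrt{n^{2d-1}/N}$ the $L_1$-Wasserstein distance between the normalized sum of the tensors $A_d(X_i)$ and its Gaussian limit, for every isotropic log-concave measure. Here $A_d(x)$ is $x^{\otimes d}$ with the lower order corrections defined in the next section. This is the threshold proposed in [16].

## 2. Preliminaries

Fix $d\ge2$ and put
$$m=n^{d-1},\qquad\delta=\sqrt{m/N}.$$
Constants $c,C$, and those implied by $\lesssim$, depend only on $d$ unless stated otherwise. The Euclidean (Hilbert–Schmidt) norm is $|\cdot|$, and $\|V\|_{L_p}=(\mathbb E|V|^p)^{1/p}$. The symbol $\|\cdot\|$ denotes an arbitrary seminorm and $G$ a standard Gaussian vector. We often use the fact that $\mathbb E\|MG\|\le\|M\|_{op}\mathbb E\|G\|$.

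We rely on three known results.

**(A)** If $X$ is isotropic and log-concave, then $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for locally Lipschitz $f$, with an absolute constant $C$. This is [5, Theorem 1.1], which builds on a criterion of Song and Zhang. It implies that $\|f-\mathbb Ef\|_{L_p}\le Cp\|\nabla f\|_{L_p}$ for $p\ge2$; see [17].

**(B)** If $X$ is log-concave and $Q$ is a vector-valued polynomial of degree at most $k$, then $\|Q(X)\|_{L_p}\le C_kp^k\|Q(X)\|_{L_2}$ for $p\ge1$ [10]. Moreover [18, 14], for every seminorm and $t\ge1$,
$$\Pr\big(\|Q(X)\|>(4t)^k\big)\le\Pr\big(\|Q(X)\|>1\big)^t.\tag{2.1}$$

**(C)** If $\|\langle S,z\rangle\|_{L_p}\le\sqrt p\,|z|$ for all $z$ and $p\ge2$, then $(\mathbb E\|S\|^2)^{1/2}\le C\,\mathbb E\|G\|$. This follows from generic chaining and the majorizing measures theorem [22].

Let $X$ be isotropic and log-concave, and let $\Lambda(z)=\log\mathbb Ee^{\langle z,X\rangle}$. The Appell tensors, which also underlie [5], are
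$$A_k(x)=\nabla_z^k\,e^{\langle z,x\rangle-\Lambda(z)}\big|_{z=0}.$$
Thus $A_0=1$, $A_1=x$ and $A_2=x\otimes x-\mathrm{Id}$. Writing $\operatorname{Sym}$ for the orthogonal projection onto symmetric tensors, the generating function gives, for $k\ge1$ and $f\in\mathcal P_d$,
$$\mathbb EA_k(X)=0,\qquad\partial_vA_k=k\operatorname{Sym}(v\otimes A_{k-1}),\qquad f-\mathbb Ef=\sum_{k=1}^d\frac1{k!}\langle A_k,\mathbb E\nabla^kf\rangle.\tag{2.2}$$

Put $A=(A_1,\dots,A_d)$. It takes values in the orthogonal sum $H$ of the spaces of symmetric tensors of orders $1,\dots,d$. Its covariance $\Sigma$ is invertible because $X$ has a density. Let $H_0$ and $H_1$ be the spectral subspaces of $\Sigma$ corresponding to $(0,1)$ and $[1,\infty)$, and let $\pi_0,\pi_1$ be the projections onto them.

**Lemma 2.1** *For $0\le k\le2d$, $p\ge1$ and every symmetric tensor $T$ of order $k$,*
$$\|\langle A_k,T\rangle\|_{L_p}+\|\nabla\langle A_k,T\rangle\|_{L_p}\lesssim p^k|T|,\qquad\|A_k\|_{L_p}\lesssim p^kn^{k/2}.$$
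*Furthermore, $\|\Sigma\|_{op}\lesssim1$ and $\dim H_0\lesssim m$.*

**Proof.** If $T_j$ are the slices of $T$, then $\partial_j\langle A_k,T\rangle=k\langle A_{k-1},T_j\rangle$ and $\sum_j|T_j|^2=|T|^2$. Induction and (A) give the first estimate for $p=2$. This yields the bounds on $\|A_k\|_{L_2}$ and $\|\Sigma\|_{op}$, and (B) gives all $p$.

Let $\kappa_k=\nabla^k\Lambda(0)$. Differentiating $\nabla\Lambda(z)=\mathbb EXe^{\langle z,X\rangle-\Lambda(z)}$ gives $\kappa_{k+1}=\mathbb E\,X\otimes A_k$. By Cauchy–Schwarz, $|\mathbb E\langle X,e_j\rangle A_k|\lesssim1$ for each $j$. Hence $|\kappa_k|^2\lesssim n$ for $2\le k\le2d$, as is also shown in [5].

The covariance $\Sigma_d$ of $A_d$ is
$$\nabla_s^d\nabla_t^d\exp\big(\Lambda(s+t)-\Lambda(s)-\Lambda(t)\big)\big|_{s=t=0}.$$
This is a sum of tensor products of cumulants, over the partitions of the $2d$ indices in which every block contains both an $s$-index and a $t$-index. Partitions with $d$ blocks are matchings, and together they contribute $d!\,\mathrm{Id}$ on symmetric tensors. All others have at most $d-1$ blocks. Therefore $|\Sigma_d-d!\,\mathrm{Id}|^2\lesssim m$, and $\Sigma_d$ has at most $Cm$ eigenvalues below one.

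The tensors of orders less than $d$ span at most $Cm$ dimensions. Thus $\langle\Sigma z,z\rangle\ge|z|^2$ on a subspace of $H$ of codimension at most $Cm$, and this subspace meets $H_0$ only at zero. ∎

## 3. Two estimates on sums of random vectors

The first lemma gives Gaussian domination once $N$ exceeds the squared length of a typical summand. Its first step uses a decoupling idea from [6, 1].

**Lemma 3.1** *Let $\alpha\ge1$, and let $V_1,\dots,V_N$ be independent copies of a vector $V$ satisfying*
$$\|\langle V,z\rangle\|_{L_p}\le\sigma p^\alpha|z|,\qquad\|V\|_{L_p}\le\sigma p^\alpha\sqrt N$$
*for all $z$ and $p\ge1$. Then $\mathbb E\|\sum_i\varepsilon_iV_i\|\le C_\alpha\sigma\sqrt N\,\mathbb E\|G\|$.*

**Proof.** Assume $\sigma=1$. Constants in this proof depend on $\alpha$.

Let $y_k^*$ be the $k$-th largest of at most $N$ independent nonnegative variables with $\|y_i\|_{L_p}\le p^\alpha$, and zero if there are fewer than $k$ of them. Since $(y_k^*)^{rk}\le\sum_{|I|=k}\prod_{i\in I}y_i^r$, the choice $r=\log(eN/k)+p/k$ gives
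$$\|y_k^*\|_{L_p}\le e\big(\log(eN/k)+p/k\big)^\alpha.\tag{3.1}$$

*Step 1.* Let $D_k$ be the maximum of $|\sum_{i\in I}s_iV_i|$ over $|I|\le k$ and all signs $s_i$, with $D_0=0$. We have
$$\Big|\sum_{i\in I}s_iV_i\Big|^2=\sum_{i\in I}|V_i|^2+4\operatorname*{Ave}_{J\subset I}\Big\langle\sum_{i\in J}s_iV_i,\sum_{j\in I\setminus J}s_jV_j\Big\rangle.$$
Put $l=\lfloor2^{-12}k\rfloor$. Given a signed set $J$ with $|J|\le k$, let $z$ be the direction of $\sum_Js_iV_i$, or a fixed unit vector if this sum vanishes. Consider the $(l+1)$-th largest of $|\langle V_j,z\rangle|$, $j\notin J$, and let $R$ be its maximum over all such signed sets.

There are at most $(2eN/k)^k$ signed sets, and $z$ is independent of $(V_j)_{j\notin J}$. So (3.1), with $p=2k\log(eN/k)$, gives $\|R\|_{L_2}\lesssim\log^\alpha(eN/k)$.

Each inner product above is at most $D_k(D_l+kR)$. Consequently
$$D_k\le\max_{|I|\le k}\Big(\sum_{i\in I}|V_i|^2\Big)^{1/2}+4D_l+4kR.$$
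Applying (3.1) to the variables $|V_i|/\sqrt N$, we obtain
$$\|D_k\|_{L_2}\le4\|D_l\|_{L_2}+C\sqrt{kN}\log^\alpha(eN/k).$$
By induction, $\|D_k\|_{L_2}\le C_{\alpha,\beta}N(k/N)^{1/2-\beta}$ for each $0<\beta\le1/4$.

Set $\gamma=1/(2\alpha)$ and fix $\beta>0$ with $(1+\gamma)(1/2-2\beta)\ge1/2$. Summing over dyadic ranges of $k$ shows that
$$M=1+\max_{1\le k\le N}\frac{D_k}{N(k/N)^{1/2-2\beta}}$$
satisfies $\|M\|_{L_2}\lesssim1$.

*Step 2.* Let $S=\sum_i\varepsilon_iV_i$ and $|z|=1$. We claim that $\|\langle S,z\rangle/M\|_{L_p}\lesssim\sqrt{pN}$ for $p\ge2$. If $p\ge N$, this follows from $|S|\le D_N\le MN$.

Otherwise put $u=p(p/N)^\gamma$ and $y_i=|\langle V_i,z\rangle|$. The $\lfloor u\rfloor$ largest terms contribute at most $D_{\lfloor u\rfloor}/M\le\sqrt{pN}$, by the choice of $\beta$. By Khintchine's inequality, applied conditionally on the $V_i$, the others contribute at most $\sqrt p\,(\sum_{i>u}\|y_i^*\|_{L_p}^2)^{1/2}$. By (3.1),
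$$\sum_{i>u}\|y_i^*\|_{L_p}^2\lesssim N+\sum_{i>u}(p/i)^{2\alpha}\lesssim N+u(p/u)^{2\alpha}\le2N.$$
This proves the claim. By (C),
$$\mathbb E\|S\|\le\|M\|_{L_2}\big(\mathbb E\|S/M\|^2\big)^{1/2}\lesssim\sqrt N\,\mathbb E\|G\|.\qquad∎$$

The second lemma compares a data-dependent selection of summands with an independent one.

**Lemma 3.2** *Let $V$ be a polynomial of degree at most $d$ in a log-concave vector, and let $\Omega$ be an event of probability at most $p\in(0,1]$. Let $(V_i,1_{\Omega_i})$ be independent copies of $(V,1_\Omega)$. Let $\eta_i$ be independent $\{0,1\}$-valued variables of mean $p$, independent of everything else. Then*
$$\mathbb E\Big\|\sum_i\varepsilon_i1_{\Omega_i}V_i\Big\|\lesssim\log^d(e/p)\,\mathbb E\Big\|\sum_i\varepsilon_i\eta_iV_i\Big\|.$$

**Proof.** Let $\Psi$ be even and convex with $\Psi(0)=0$. Put $t=1+\log_2(1/p)$ and $\lambda=(4t)^d$. For $s>0$ let $u=\Pr(\Psi(\lambda V)>s)$. Apply (2.1) to $\lambda V$ and the gauge of $\{\Psi\le s\}$ to get
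$$\Pr\big(\{\Psi(V)>s\}\cap\Omega\big)\le\min(p,u^t)\le2pu.$$
The last inequality is checked separately for $u\le1/2$ and $u>1/2$. Integrating in $s$,
$$\mathbb E\Psi(1_\Omega V)\le2p\,\mathbb E\Psi(\lambda V)\le\mathbb E\Psi(2\lambda\eta_1V).$$
Now replace the summands one at a time, using $\Psi(v)=\frac12(\|w+v\|+\|w-v\|)-\|w\|$, where $w$ is the sum of the other terms. ∎

## 4. Concentration of the Stein kernel

**Proof of Theorem 1.6.** Put $R=\sum_i\varepsilon_iM_iM_i'^T$. Let $\psi=\sum_I\psi_I\prod_{i\in I}\varepsilon_i$ be an $\mathbb R^r$-valued polynomial of degree less than $q$. Then $R\psi$ has degree at most $q$, and its coefficients are
$$(R\psi)_I=\sum_{i\in I}M_iM_i'^T\psi_{I\setminus i}+\sum_{i\notin I}M_iM_i'^T\psi_{I\cup i}=:a_I+b_I.$$
By duality, $|\sum_{i\in J}M_iv_i|^2\le[M]_{|J|}^2\sum_{i\in J}|v_i|^2$. Therefore
$$\sum_I|a_I|^2\le[M]_q^2\sum_J\sum_{i\notin J}|M_i'^T\psi_J|^2\le[M]_q^2[M']_N^2\|\psi\|_{L_2}^2,$$
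$$\sum_I|b_I|^2\le[M]_N^2\sum_J\sum_{i\in J}|M_i'^T\psi_J|^2\le[M]_N^2[M']_q^2\|\psi\|_{L_2}^2.$$
Thus $\|R\psi\|_{L_2}\le K\|\psi\|_{L_2}$, where $K=[M]_q[M']_N+[M]_N[M']_q$. The same is true of $R^T$.

Apply $R$ and $R^T$ alternately, $q$ times in all, to each vector of an orthonormal basis. Summing the squared $L_2$ norms gives $\mathbb E\operatorname{tr}(R^TR)^q\le rK^{2q}$. ∎

For the rest of this section $\mu$ is isotropic and *regular*. This means that its density is $e^{-\phi}$, where $\phi$ is smooth, its derivatives grow at most polynomially, and $a\,\mathrm{Id}\le\nabla^2\phi\le b\,\mathrm{Id}$ for some $a,b>0$. Every isotropic log-concave measure is a weak limit of such measures, with convergence of all moments [5, Section 2]. No estimate below depends on $a$ or $b$.

Let $L=\Delta-\langle\nabla\phi,\nabla\rangle$ and $P_t=e^{tL}$. By (A) and the spectral theorem, centred functions satisfy
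$$\|P_tf\|_{L_2}\le e^{-ct}\|f\|_{L_2},\qquad\|\nabla P_tf\|_{L_2}\le e^{-ct}\|\nabla f\|_{L_2}.\tag{4.1}$$
Convexity of $\phi$ gives the pointwise inequalities [3, Section 4.7]
$$2t|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2\le2tP_t|\nabla f|^2.\tag{4.2}$$

Let $\zeta_t$ be the diffusion generated by $L$ and started at $x$. Its Jacobian $J_t$ with respect to $x$ solves $\dot J_t=-\nabla^2\phi(\zeta_t)J_t$, so $\|J_t\|_{op}\le1$. Writing $D$ for the differential, (2.2) gives
$$DP_tA_k(x)v=k\operatorname{Sym}\mathbb E_x\big[J_tv\otimes A_{k-1}(\zeta_t)\big],\qquad\|DP_tA_k\|_{op}\le kP_t|A_{k-1}|.\tag{4.3}$$

Define
$$B_t=DP_tA:\mathbb R^n\to H,\qquad\bar B=\int_0^\infty B_t\,dt=D(-L)^{-1}A,\qquad\tau=B_0\bar B^T.$$
For smooth $h$ with polynomially growing derivatives, integration by parts gives
$$\mathbb E\langle A,z\rangle h=\mathbb E\langle\bar B^Tz,\nabla h\rangle;\tag{4.4}$$
see [5, Lemma 2.1] for the required regularity. In particular $\mathbb E\tau=\Sigma$. The matrix $\tau$ is a Stein kernel of the type used in [13, 16]. We need to control it in the operator norm.

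**Proposition 4.1** *If $N\ge m$, then $\mathbb E\|\sum_{i=1}^N\varepsilon_i\tau(X_i)\|_{op}\lesssim\sqrt{mN}$.*

**Proof.** Put $q=\lceil\log(en)\rceil$, $p=4q$, and
$$w(t)=e^{-ct}+n^{-1/5}\sqrt{1+t},\qquad R_t=\sum_{i=1}^N\varepsilon_iB_0(X_i)B_t(X_i)^T.$$
Write $[B_t]_k$ for the parameter of the sequence $(B_t(X_i))_{i\le N}$. Note that $[\cdot]_k$ is a seminorm on sequences, and that $(\dim H)^{1/2q}\lesssim1$.

In Steps 1 and 2 we assume $m\le N\le qm$. Taking a maximum of $N^2$ variables then costs only a constant factor in $L_p$.

*Step 1: small sets of indices.* We show that
$$\|[B_t]_q\|_{L_p}\lesssim w(t)\sqrt m.\tag{4.5}$$
Let $Z=P_tA_{d-1}$. By (4.3),
$$B_t(x)v=d\operatorname{Sym}\big((\mathbb E_xJ_t)v\otimes Z(x)\big)+E_t(x)v.$$
The remainder $E_t(x)v$ consists of the components of orders $k<d$, together with
$$d\operatorname{Sym}\mathbb E_x\big[J_tv\otimes(A_{d-1}(\zeta_t)-Z(x))\big].$$
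Apply Cauchy–Schwarz to each coordinate of $J_tv$, and then use (4.2). The norm of the last tensor is at most
$$d|v|\,\|\operatorname{Cov}_xA_{d-1}(\zeta_t)\|_{op}^{1/2}\lesssim|v|\big(tP_t|A_{d-2}|^2(x)\big)^{1/2}.$$
Together with (4.3) and Lemma 2.1, this shows that $\|E_t\|_{op}$ has $L_p$ norm at most $Cp^d\sqrt{(1+t)m/n}$. Since $[E_t]_q\le\sqrt q\max_i\|E_t(X_i)\|_{op}$, the remainder satisfies the bound in (4.5).

For the main term put $Z_i=Z(X_i)$. Because $\mathbb E_xJ_t$ is a contraction, the square of its parameter $[\cdot]_q$ is at most $d^2$ times
$$\max_{|I|\le q}\Big\|\sum_{i\in I}Z_iZ_i^T\Big\|_{op}\le\max_i|Z_i|^2+q\max_{i\ne j}|\langle Z_i,Z_j\rangle|.$$
Here we bounded the Gram matrix by its row sums. Applying (A) to $|Z|$, and using (4.1) and (4.3),
$$\|Z\|_{L_p}\le\|Z\|_{L_2}+Cp\|A_{d-2}\|_{L_p}\lesssim e^{-ct}\sqrt m+p^d\sqrt{m/n}.$$
For $i\ne j$, condition on $Z_j$. Since $P_t$ contracts $L_p$, Lemma 2.1 gives
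$$\|\langle Z_i,Z_j\rangle\|_{L_p}\lesssim p^d\|Z\|_{L_p}\lesssim p^{2d}\sqrt m\le p^{2d}m/\sqrt n.$$
Every fixed power of $q$ is $O(n^{1/20})$, so (4.5) follows.

*Step 2: the whole sample.* By (4.1) and Lemma 2.1, $\|\mathbb EB_tB_t^T\|_{op}\lesssim e^{-2ct}$. Let $b=\|[B_t]_N\|_{L_p}$, which is finite. Symmetrization in $L_{2q}$, Theorem 1.6 and Cauchy–Schwarz give
$$b^2\lesssim Ne^{-2ct}+w(t)\sqrt m\;b.$$
Hence $b\lesssim w(t)\sqrt N$. Another application of Theorem 1.6, now to $B_0$ and $B_t$, yields
$$\mathbb E\operatorname{tr}(R_t^TR_t)^q\le\big(Cw(t)^2mN\big)^q.\tag{4.6}$$

*Step 3: larger samples.* We extrapolate, in the spirit of the polynomial method of [12]. In the expansion of the left-hand side of (4.6), only terms with at most $q$ distinct sample indices survive. It is therefore a polynomial $Q(N)$ of degree at most $q$, and $Q(0)=0$.

For $N\ge qm$, Lagrange interpolation at $0,m,\dots,qm$ gives
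$$Q(N)\le\sum_{j=0}^qQ(jm)\frac{(N/m)^q}{j!(q-j)!}\le\big(Cw(t)^2qm^2\big)^q\frac{(2N/m)^q}{q!}\le\big(2eCw(t)^2mN\big)^q.$$
Thus $\mathbb E\|R_t\|_{op}\lesssim w(t)\sqrt{mN}$ for every $N\ge m$.

*Step 4: integration in time.* We have $\mathbb E|B_t|^2\lesssim n^de^{-2ct}$. By (4.3), each fixed moment of $|B_t|$ is polynomially bounded in $n$, uniformly in $t$. Hence
$$\mathbb E|R_t|^2\le N\,\mathbb E|B_0|^2|B_t|^2\le N\big(\mathbb E|B_0|^4|B_t|^2\big)^{1/2}\big(\mathbb E|B_t|^2\big)^{1/2}\lesssim Nn^Ce^{-ct}.$$
For $t_0=C'q$ with $C'$ large, it follows that $\int_{t_0}^\infty\mathbb E\|R_t\|_{op}\,dt\lesssim\sqrt N$. Also $\int_0^{t_0}w(t)\,dt\lesssim1$. Since $\sum_i\varepsilon_i\tau(X_i)=\int_0^\infty R_t\,dt$, the proof is complete. ∎

## 5. Proof of Theorem 1.5

Let $W=N^{-1/2}\sum_iA(X_i)$, and let $G$ be a standard Gaussian vector in $H$, independent of the sample. We first show that, for every seminorm and every $\Phi$ which is 1-Lipschitz with respect to it,
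$$|\mathbb E\Phi(W)-\mathbb E\Phi(\Sigma^{1/2}G)|\le C\delta\,\mathbb E\|G\|.\tag{5.1}$$

Suppose that $N\ge m$. The matrix $\Sigma$ and the coefficients of $A$ depend continuously on the moments of $\mu$, so we may assume that $\mu$ is regular. By mollification, we may assume that $\Phi$ is smooth with bounded derivatives. Note that $|\langle\nabla\Phi,v\rangle|\le\|v\|$.

Put $\hat\tau=N^{-1}\sum_i\tau(X_i)$ and $\psi(\theta)=\mathbb E\Phi(\cos\theta\,W+\sin\theta\,\Sigma^{1/2}G)$. Derivatives of $\Phi$ are evaluated at this interpolating point. By (4.4), followed by Gaussian integration by parts,
$$\sin\theta\,\mathbb E\langle\nabla\Phi,W\rangle=\sin\theta\cos\theta\,\mathbb E\langle\nabla^2\Phi,\hat\tau\rangle=\cos\theta\,\mathbb E\langle\nabla\Phi,\hat\tau\Sigma^{-1/2}G\rangle.$$
Thus $\psi'(\theta)=\cos\theta\,\mathbb E\langle\nabla\Phi,(\Sigma-\hat\tau)\Sigma^{-1/2}G\rangle$. After integration over $[0,\pi/2]$ and symmetrization, the left-hand side of (5.1) is at most
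$$\frac2N\sum_{j=0}^1\mathbb E\Big\|\sum_i\varepsilon_i\tau(X_i)\Sigma^{-1/2}\pi_jG\Big\|.$$
Since $\|\Sigma^{-1/2}\pi_1\|_{op}\le1$, Proposition 4.1 bounds the term $j=1$ by $C\delta\,\mathbb E\|G\|$.

For $j=0$, condition on $\pi_0G=g$. The centred polynomial $f=\langle A,\Sigma^{-1/2}g\rangle$ has $L_2$ norm $|g|$, and
$$V:=\tau\Sigma^{-1/2}g=B_0u,\qquad u=\int_0^\infty\nabla P_tf\,dt.$$
For $p\ge2$, use (4.2), interpolate between $L_2$ and $L_{2p}$, and apply (4.1) and (B):
$$\|\nabla P_tf\|_{L_p}\le t^{-1/2}\|P_{t/2}f\|_{L_p}\lesssim t^{-1/2}e^{-ct/(2p)}p^d|g|.$$
Hence $\|u\|_{L_p}\lesssim p^{d+1}|g|$. Furthermore,
$$|\langle V,z\rangle|\le|\nabla\langle A,z\rangle|\,|u|,\qquad|V|\lesssim|u|\sum_{k<d}|A_k|.$$
By Lemma 2.1, $V$ satisfies the assumptions of Lemma 3.1 with $\alpha=2d+1$ and $\sigma\lesssim|g|$. Since $\mathbb E|\pi_0G|\lesssim\sqrt m$, the term $j=0$ is also at most $C\delta\,\mathbb E\|G\|$.

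This proves (5.1) for $N\ge m$. Take $\Phi=\|\cdot\|$, and recall that the mean norm of a sum of independent centred vectors increases with the number of terms. We obtain, for all $k$,
$$\mathbb E\Big\|\sum_{i=1}^kA(X_i)\Big\|\lesssim\sqrt{k+m}\;\mathbb E\|G\|.\tag{5.2}$$
This implies (5.1) for $N<m$ as well.

By the Kantorovich–Rubinstein theorem, each seminorm admits a coupling with
$$\mathbb E\|W-\Sigma^{1/2}G\|\le C\delta\,\mathbb E\|G\|.\tag{5.3}$$
The set of couplings is convex and weakly compact, and the left-hand side is a continuous affine function on it. A convex combination of seminorms is again a seminorm. The minimax theorem therefore gives one coupling satisfying (5.3) for any prescribed finite family of seminorms, and compactness gives one that serves all of them. By (2.2), this is Theorem 1.5. ∎

## 6. Proof of Theorem 1.4

The statement is affinely invariant. After passing to the affine hull of the support, we may assume that $\mu$ is isotropic. Put
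$$Y_i=\Sigma^{-1/2}A(X_i),\qquad S=N^{-1/2}\sum_iY_i,\qquad S_j=\pi_jS,\qquad G_j=\pi_jG.$$
Every $f\in\mathcal P_d$ satisfies $\mathbb G_Nf=\langle S,z_f\rangle$ for some $z_f\in H$, and we may take $\mathbb Gf=\langle G,z_f\rangle$. Let $\|y\|=\sup_F|\langle y,z_f\rangle|$ and $\ell=\mathbb E\|G\|=\ell_\mu(F)$. It suffices to prove
$$|\mathbb E\Phi(S)-\mathbb E\Phi(G)|\lesssim\delta\ell\tag{6.1}$$
for convex $\Phi$ which are 1-Lipschitz with respect to $\|\cdot\|$. Again we may assume that $\Phi$ is smooth.

Apply (5.1) with the seminorm $\|\Sigma^{-1/2}\pi_1\cdot\|$, whose Gaussian mean is at most $\ell$. This gives
$$|\mathbb E\Phi(S_1+G_0)-\mathbb E\Phi(G)|\lesssim\delta\ell.\tag{6.2}$$
Also, for all $k$ and $j=0,1$,
$$\mathbb E\Big\|\sum_{i=1}^k\pi_jY_i\Big\|\lesssim\sqrt{k+m}\;\ell.\tag{6.3}$$
For $j=1$ this follows from (5.2). For $j=0$ it follows from symmetrization and Lemma 3.1 with $k+m$ summands, by (B) and $\dim H_0\lesssim m$. In particular (6.1) holds when $N<m$, and we assume from now on that $N\ge m$.

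Let
$$\psi(\theta)=\mathbb E\Phi(S_1+\cos\theta\,S_0+\sin\theta\,G_0),\qquad0\le\theta\le\pi/2.$$
Below, $\Phi$ and $\nabla\Phi$ are evaluated at this point. By (6.2), it remains to show that
$$|\psi'(\theta)|=\big|\mathbb E\langle\nabla\Phi,\cos\theta\,G_0-\sin\theta\,S_0\rangle\big|\lesssim\delta\ell.\tag{6.4}$$

Let $(Y_i')$ be an independent copy of $(Y_i)$. Put $\Delta_i=Y_i'-Y_i$ and $U=\pi_1+\cos\theta\,\pi_0$. Set
$$K=(mN)^{1/4},\qquad\chi(s)=\max(-K,\min(s,K)),\qquad\xi_i=\chi(\langle G_0,\Delta_i\rangle).$$
Note that $K\ge\sqrt m$ and $m/K^2=\delta$. We evaluate
$$I=N^{-1/2}\sum_i\mathbb E\,\xi_i\Phi$$
in two ways, obtaining one term of (6.4) each time.

*Step 1: Gaussian integration by parts.* Let $\tilde G=sG_0+\sqrt{1-s^2}\,G_0'$, where $G_0'$ is an independent copy of $G_0$ and $s$ is an independent uniform variable on $[0,1]$. The Gaussian covariance identity states that
$$\operatorname{Cov}(a(G_0),b(G_0))=\mathbb E\langle\nabla a(\tilde G),\nabla b(G_0)\rangle$$
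for Lipschitz $a,b$. Since $\xi_i$ is odd in $G_0$, it gives
$$I=\sin\theta\;\mathbb E\Big\langle\nabla\Phi,\ N^{-1/2}\sum_i1_{\{|\langle\tilde G,\Delta_i\rangle|\le K\}}\pi_0\Delta_i\Big\rangle.$$
Without the indicators, this would equal $-\sin\theta\,\mathbb E\langle\nabla\Phi,S_0\rangle$, because $\nabla\Phi$ does not depend on the $Y_i'$.

Given $\tilde G=g$, the omitted summands are independent and symmetric. Bounding their indicators by $\langle g,\Delta_i\rangle^2/K^2$ shows that they satisfy the assumptions of Lemma 3.1 with $\alpha=3d$ and $\sigma\lesssim|g|^2/K^2$. As $\mathbb E|\tilde G|^2\lesssim m$,
$$\big|I+\sin\theta\,\mathbb E\langle\nabla\Phi,S_0\rangle\big|\lesssim\delta\ell.\tag{6.5}$$

*Step 2: exchanging one observation.* We use an exchangeable pair [21], with convexity in place of a Taylor estimate. Let $\Phi^{(i)}$ be the value of $\Phi$ after $Y_i$ and $Y_i'$ are exchanged. The exchange changes the sign of $\xi_i$, so
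$$\mathbb E\,\xi_i\Phi=\mathbb E(\xi_i)_+(\Phi-\Phi^{(i)})=\mathbb E(\xi_i)_-(\Phi^{(i)}-\Phi).$$
By convexity, $\Phi^{(i)}-\Phi\ge N^{-1/2}\langle\nabla\Phi,U\Delta_i\rangle$. This bounds the middle expression from above and the last one from below. Writing $\xi_\pm=(|\xi|\pm\xi)/2$, we get
$$\Big|\mathbb E\,\xi_i\Phi+\frac1{2\sqrt N}\mathbb E\,\xi_i\langle\nabla\Phi,U\Delta_i\rangle\Big|\le\frac1{2\sqrt N}\mathbb E\,|\xi_i|\langle\nabla\Phi,U\Delta_i\rangle.\tag{6.6}$$
The right-hand side is linear in $\nabla\Phi$, so we can sum over $i$ before taking a norm.

Define
$$\mathcal R=\frac1N\mathbb E\Big\|\sum_i\varepsilon_i|\xi_i|U\Delta_i\Big\|,\qquad h(g)=\tfrac12\mathbb E\,\chi(\langle g,\Delta_1\rangle)\Delta_1\quad(g\in H_0).$$
Given $G_0$, the vectors $|\xi_i|U\Delta_i$ are independent and symmetric, while the vectors $\xi_iU\Delta_i$ are independent with mean $2Uh(G_0)$. Sum (6.6) and symmetrize. Since $UG_0=\cos\theta\,G_0$,
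$$\big|I+\cos\theta\,\mathbb E\langle\nabla\Phi,G_0\rangle\big|\le\tfrac32\mathcal R+\mathbb E\|U(h(G_0)-G_0)\|.\tag{6.7}$$

The covariance of $\Delta_1$ is $2\,\mathrm{Id}$. Hence the odd map $g\mapsto h(g)-g$ has differential
$$-\tfrac12\mathbb E\,1_{\{|\langle g,\Delta_1\rangle|>K\}}\Delta_1(\pi_0\Delta_1)^T,$$
whose operator norm is at most $C|g|^2/K^2$ by (B). The Maurey–Pisier inequality [19] states that
$$\mathbb E\|\Theta(G_0)-\mathbb E\Theta(G_0)\|\le\tfrac\pi2\mathbb E\|D\Theta(G_0)G_0'\|$$
for Lipschitz maps $\Theta$. It bounds the last term of (6.7) by $C\ell m/K^2=C\delta\ell$.

*Step 3: the remainder.* Condition on $G_0=g$ and put $\rho=|g|+\sqrt m$. By (B), the event $\Omega_i(u)=\{|\langle g,\Delta_i\rangle|>u\}$ has probability at most
$$p_u=\min\big(1,Ce^{-c(u/\rho)^{1/d}}\big).$$
The vector $U\Delta_i$ is symmetric and is a polynomial of degree at most $d$ in a log-concave vector of $\mathbb R^{2n}$. By Lemma 3.2, (6.3) and Jensen's inequality,
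$$\mathbb E\Big\|\sum_i\varepsilon_i1_{\Omega_i(u)}U\Delta_i\Big\|\lesssim(1+u/\rho)\sqrt{Np_u+m}\;\ell.$$
Since $|\xi_i|=\int_0^K1_{\Omega_i(u)}\,du$, integration gives
$$\mathbb E\Big\|\sum_i\varepsilon_i|\xi_i|U\Delta_i\Big\|\lesssim\big(\rho\sqrt N+\sqrt m\,(K+K^2/\rho)\big)\ell\lesssim\big(\rho\sqrt N+K^2\big)\ell.$$
Now average over $g$. As $\mathbb E\rho\lesssim\sqrt m$, we obtain $\mathcal R\lesssim\delta\ell$.

Comparing (6.5) with (6.7) proves (6.4), and hence the theorem. ∎

## 7. Optimality

**The sample size.** Let $\mu$ be any isotropic log-concave measure, and let $F$ consist of the polynomials $f_t=\langle A_d,t^{\otimes d}\rangle$, $t\in S^{n-1}$. By Lemma 2.1, $\|f_t\|_{L_2}\lesssim1$ and $\|f_t-f_s\|_{L_2}\lesssim|t-s|$. Gaussian comparison therefore gives $\ell_\mu(F)\lesssim\sqrt n$.

On the other hand, $f_t(x)$ is a monic polynomial of degree $d$ in $\langle x,t\rangle$, with coefficients bounded in terms of $d$. Choosing $t=X/|X|$ shows that $\mathbb E\sup_F|f(X)|\gtrsim n^{d/2}$ for $n\ge n_0(d)$. By Jensen's inequality,
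$$\mathbb E\sup_{f\in F}|\mathbb G_Nf|\ge N^{-1/2}\,\mathbb E\sup_{f\in F}|f(X)|\gtrsim\sqrt{n^{d-1}/N}\;\ell_\mu(F).$$
Thus, when $N=o(n^{d-1})$, the two suprema are not even comparable.

**The rate for $d=2$.** Let $\mu$ be the standard Gaussian measure and let $n,N\to\infty$ with $n/N\to y\in(0,1)$. By the Bai–Yin theorem [2] and Gaussian concentration, $\mathbb E\|W_N\|_{op}/\sqrt n\to2+\sqrt y$. For the limit matrix, $\mathbb E\|\mathcal G\|_{op}/\sqrt n\to2$. The relative error tends to $\sqrt y/2$, so the factor $\sqrt{n/N}$ is optimal in both estimates of Corollary 1.7. For $d\ge3$ and $N\gg n^{d-1}$ we do not claim that the rate is optimal.
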